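# Asynchronous Stochastic Variable-Metric Optimization at a Condition-Number-Free Rate for Sums with Resilient Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quasi-Newton methods aim to gain a fixed number of digits per pass over the data, however ill-conditioned the problem is. We prove that a stochastic variable-metric method achieves this under an affine-invariant condition on the data. Call a sum of $n$ convex functions on $\mathbb R^d$ *$m$-resilient* if no $m$ components carry more than a quarter of the Bregman divergence between any two points. For smooth, strongly convex, $m$-resilient sums with condition number $\kappa$, the method reaches relative accuracy $\epsilon$ in $O((1+d/m)\log(\kappa/\epsilon))$ expected passes. For $m\ge d$, the rate per pass is therefore an absolute constant. The method uses uniformly sampled gradients, converges globally, and needs no continuity of the Hessian. The same bound holds for nonsmooth $G$-Lipschitz resilient sums with a minimizer of norm at most $R$, with $\log(GR/\epsilon)$ as the logarithm. In that class, for $m\le d$ and high accuracy, the bound is optimal up to a constant among methods whose sampled indices do not depend on the data. With $P$ asynchronous threads and arbitrary delays, the speedup is linear while $P\log(2P)\le n/\min(d,m)$. All bounds count gradient evaluations, not arithmetic.

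## 1. Introduction

Stochastic quasi-Newton methods [2] learn a metric from sampled gradients in order to handle ill-conditioned finite sums. Combined with variance reduction (VR) [4], they converge linearly [3]. Tong et al. [1] showed that linear convergence survives asynchronous parallel execution. Their experiments suggest much more: the number of data passes needed for a very accurate solution hardly depends on the conditioning.

The existing analysis does not explain this. The explicit rate in [1] requires epochs longer than $((d+M)\kappa)^{d+M}$, where $M$ is the memory size. Smoothness and strong convexity alone cannot give a rate independent of $\kappa$, since in high dimension every method needs about $\sqrt{\kappa/n}$ passes [6]. We ask which property of the data makes conditioning irrelevant.

Earlier answers need considerable structure.

- Sketched preconditioners for least squares [24] use an explicit factorization of a constant Hessian.
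- The fast rates of variance-reduced Newton [7] and incremental quasi-Newton methods [8] are local and require a regular Hessian.
- Statistical preconditioning [13, 14] needs one subsample whose Hessian is uniformly close to the full Hessian. It solves an optimization problem on that subsample for every pass.
- Cutting-plane methods [9, 10] handle any convex function, but spend a pass on every cut. They become cheaper when each component depends on few coordinates [11]. Their minibatch versions use batches of size polynomial in $1/\epsilon$ [12].

**Table 1.** Data passes needed for high accuracy. Here $L$ is the logarithm of the inverse accuracy. In the last two rows it also includes a scale factor such as $\kappa$.

| Method | Global | Requirements beyond convexity | Passes |
|---|---|---|---|
| Accelerated VR [5] | yes | smooth, strongly convex | $(1+\sqrt{\kappa/n})L$ |
| Stochastic L-BFGS [3], AsySQN [1] | yes | smooth, strongly convex | bound exponential in $d+M$ |
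| VR Newton [7] | no | regular Hessian, $n\gtrsim\kappa$ | $O(L)$ |
| Incremental SR1 [8] | no | smooth, strongly convex, Lipschitz Hessians | $\sqrt{dL}$ |
| Center of gravity [9] | yes | Lipschitz | $dL$ |
| This paper | yes | Lipschitz, $m$-resilient | $(1+d/m)L$ |

### 1.1. Contributions

The main theorem (Theorem 4.5) shows that conditioning enters only through a logarithm when no $d$ components carry a large share of the curvature. For data whose curvature has light tails, $m$ is a constant fraction of $n$ (Lemmas 3.1 and 3.2). Batches of constant size then suffice, and the total cost is $O((n+d)L)$ component gradients. To our knowledge, this is the first such guarantee for general convex losses.

Such small batches may reveal almost nothing about the Hessian as a matrix. The analysis avoids this difficulty because one step depends on the batch only through three scalar Bregman divergences, and only their lower tails need control.

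Corollary 4.7 gives the asynchronous speedup. Theorem 5.1 shows that the factor $d/m$ is necessary for nonsmooth sums under data-independent sampling, such as uniform, cyclic or reshuffled sampling.

Several ingredients come from earlier work:

- The term resilience is adapted from robust statistics [15], and the reliance on lower tails is in the spirit of [16].
- Log-concave density updates were used against corrupted feedback in [17].
- Random snapshot times come from loopless SVRG [18]. A damped snapshot gradient appears in DANE [13].
- The lower bound adapts the string-guessing argument of [19], and the scheduling rule is classical load balancing [23].

Our method is not L-BFGS, and we prove nothing new about L-BFGS itself.

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^\top Hv$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The Kullback–Leibler divergence is $\mathrm{KL}$. Logarithms are natural. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants. We fix
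$$\sigma_0=10^{-4},\qquad c_0=\sigma_0/200,\qquad c_1=c_0/100,\qquad \beta=c_1/300 .$$

## 2. Algorithm

The problem is
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
with convex $f_i$, a minimizer $x^*$ and optimal value $f^*$. A query $(i,x)$ returns a subgradient $\nabla f_i(x)$, chosen by a fixed rule. A *pass* is $n$ queries. We write $\nabla f$ for the average over all components and $\nabla f_S$ for the average over a batch $S$.

### 2.1. Review of variance reduction and the center-of-gravity method

A VR method stores a snapshot $w$ and estimates $\nabla f(x)$ by $\nabla f_S(x)-\nabla f_S(w)+\nabla f(w)$. The center-of-gravity method keeps a convex body containing $x^*$. It evaluates the gradient at the centroid and discards a halfspace.

A direct combination has two problems. One bad batch can discard $x^*$ permanently. Also, a snapshot with a small function value can have a large gradient, and then the estimator stays noisy. We use soft cuts for the first problem and a test of each new snapshot for the second.

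### 2.2. The proposed variable-metric scheme

The method keeps a log-concave probability density $\pi$ on $\mathbb R^d$. Let $\pi$ have mean $\bar z$ and covariance $\Lambda$. We call $(x,H)$ *moments of $\pi$* if
$$\|x-\bar z\|_{\Lambda^{-1}}\le \tfrac1{100},\qquad \tfrac12\Lambda\preceq H\preceq 2\Lambda. \tag{1}$$
The point $x$ is the iterate and $H$ is the metric. Computing them takes no queries. Put
$$\psi(t)=t+|t|/10 .$$

**Algorithm 1.** The inputs are $R$, $G$, a floor $\Delta_*$, a scale $s$, a batch size $b$ and a probability $q$.

1. Set $\pi=N(0,s^2I)$, $w=0$ and $\Delta=GR$. Compute $\nabla f(w)$.
2. While $\Delta>\Delta_*$:
   - Let $(x,H)$ be moments of $\pi$. Draw a batch $S$ of $b$ independent uniform indices.
   - Define $v$ by the first case that applies:
     - (I) if $\|x\|>2R$, then $v=\Delta x/(R\|x\|)$;
     - (II) if $\langle\nabla f(w),w-x\rangle>\Delta$, then $v=-\frac13\nabla f(w)$;
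     - (III) otherwise, $v=\nabla f_S(x)-\nabla f_S(w)+\frac23\nabla f(w)$.
   - Set $\eta=\min\{1/\Delta,\ \sigma_0/\|v\|_H\}$. Replace $\pi(z)$ by the density proportional to $\pi(z)\exp(-\eta\,\psi(\langle v,z-x\rangle))$.
   - With probability $q$, call Algorithm 2.
3. Return $w$.

A step is *full* if $\eta=1/\Delta$, and *clipped* otherwise. In case (III), let $p$ be the probability over $S$ that the step is full. Let $\hat p$ be any approximation with $|\hat p-p|\le0.01$ that is determined before $S$ is drawn. The iteration is *calm* if case (III) applies and $\hat p\ge0.98$. Calmness is defined at every iteration, but it is computed only in Algorithm 2.

**Algorithm 2 (Refresh).**

1. In case (III), query $\nabla f_i(x)$ and $\nabla f_i(w)$ for all $i$. These determine $p$ and $\nabla f(x)$.
2. If the iteration is calm, set $w=x$ and replace $\Delta$ by $7\Delta/8$. Otherwise replace $\Delta$ by $4\Delta$.

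Since $\psi$ is convex, $\pi$ stays log-concave. When $\pi$ is Gaussian, the update moves its mean along $\Lambda v$ and changes its covariance by a multiple of $\Lambda vv^\top\Lambda$. This is the familiar form of a rank-one variable-metric step.

### 2.3. The proposed asynchronous parallel scheme

The queries come in groups: at most $2b$ for a step and at most $2n$ for a refresh. The current group is posted in shared memory as a list of tasks.

Whenever one of the $P$ threads is free, it starts an unfinished task that has the fewest running copies. The first copy to finish completes the task, and later copies are ignored. When the group is complete, the state is updated and the next group is posted. No thread waits for another thread's evaluation. The schedule may be adversarial, and threads may fail as long as one keeps running.

## 3. Preliminaries

### 3.1. Definitions

The Bregman divergence of a component is
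$$D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\ge0 .$$
Its averages over all components and over a batch are $D$ and $D_S$. We measure error by
$$\Gamma(x)=\langle\nabla f(x),x-x^*\rangle=f(x)-f^*+D(x^*,x). \tag{2}$$
Thus $\Gamma(x)$ bounds both $f(x)-f^*$ and $D(x^*,x)$. Let $X=\{x:\|x\|\le2R\}$.

### 3.2. Assumptions

**Assumption 1.** The $f_i$ are convex and $\|x^*\|\le R$. For all $i$ and all $x,y\in X$, the vectors $\nabla f(x)$ and $\nabla f_i(x)-\nabla f_i(y)$ have norm at most $G$.

To cover high-dimensional problems, fix also a subspace $U$ of dimension $r\ge1$ and a number $G_0\le G$. We require the projections of these vectors onto $U^\perp$ to have norm at most $G_0$. The algorithm knows $r$ and $G_0$ but not $U$. **The choice $r=d$, $G_0=0$ is always valid.**

**Assumption 2 (resilience).** There are an integer $1\le m\le n$ and a number $\omega\ge0$ such that, for all $x,y\in X$ and all index sets $I$ with $|I|\le m$,
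$$\frac1n\sum_{i\in I}D_i(x,y)\le\frac14D(x,y)+\omega. \tag{3}$$

We say that $f$ is *$m$-resilient* when $\omega=0$. Inequality (3) is unchanged by affine changes of variables and by adding affine functions to the components. In particular, it allows arbitrarily large gradient noise at $x^*$.

**Lemma 3.1.** *Let the $f_i$ be twice continuously differentiable. Suppose that for all $x\in X$ and all $u$,*
$$\frac1n\sum_i\big(u^\top\nabla^2f_i(x)u\big)^2\le\rho\,\big(u^\top\nabla^2f(x)u\big)^2 .$$
*If $n\ge16\rho$, then $f$ is $m$-resilient with $m=\lfloor n/(16\rho)\rfloor$.*

*Proof.* By Cauchy–Schwarz,
$$\frac1n\sum_{i\in I}u^\top\nabla^2f_i\,u\le\sqrt{\rho m/n}\;u^\top\nabla^2f\,u\le\tfrac14u^\top\nabla^2f\,u .$$
Take $u=x-y$ and integrate, using $D_i(x,y)=\int_0^1(1-t)\,u^\top\nabla^2f_i(y+tu)u\,dt$. ∎

The hypothesis concerns one direction at a time. It can hold with constant $\rho$ even when every $\nabla^2f_i$ has rank one.

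**Lemma 3.2.** *Let $f_1,\dots,f_n$ be independent and identically distributed convex functions with $l$-Lipschitz gradients, and let $\bar D=E[D_1]$. Suppose that for some $K\ge2$,*
$$E\exp\frac{D_1(x,y)}{K\bar D(x,y)}\le2\qquad\text{for all }x,y\in X\text{ with }\bar D(x,y)>0 .$$
*Let $0<\omega\le lR^2$ and $n\ge CK^2d\log(2lR^2/\omega)$. With probability at least $1-e^{-cn/K^2}$, Assumption 2 holds with $m=\lfloor n/(10K\log(100K))\rfloor$.*

*Proof.* Fix a pair $(x,y)$. If $\bar D(x,y)=0$, then (3) holds almost surely. Otherwise put $Y_i=D_i/\bar D$ and $t_0=K\log(100K)$. Since $\Pr(Y_i>t)\le2e^{-t/K}$, we have $E(Y_i-t_0)_+\le1/50$.

By Bernstein's inequality for sub-exponential variables [22, Section 2.8], with probability at least $1-4e^{-c'n/K^2}$,
$$\frac1n\sum_iY_i\ge0.9,\qquad \frac1n\sum_i(Y_i-t_0)_+\le0.1 .$$
Then $\frac1n\sum_{i\in I}Y_i\le mt_0/n+0.1\le0.2$. So (3) holds for this pair without the term $\omega$.

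On $X\times X$, each $D_i$ is $4lR$-Lipschitz in each argument. Take a net of $X$ with radius $\omega/(10lR)$ and at most $(1+40lR^2/\omega)^d$ points. Apply a union bound over pairs of net points. Moving an arbitrary pair to the net changes the difference between the two sides of (3) by at most $\omega$. ∎

For example, least squares with Gaussian features satisfies the exponential moment condition with an absolute $K$, whatever the covariance. This remains true after adding any fixed convex regularizer.

## 4. Convergence Analysis

Throughout this section Assumptions 1 and 2 hold, $\Delta_*\le GR$ and $\omega\le\beta\Delta_*$. We set
$$b=\Big\lceil288\,\frac nm\log\frac1\beta\Big\rceil,\qquad s=\min\Big\{R,\frac{\beta\Delta_*}{G_0}\Big\}, \tag{4}$$
with $s=R$ when $G_0=0$. For $x,y\in X$, define
$$e(x,y)=D_S(x,y)-\tfrac23D(x,y).$$

**Lemma 4.1.** *For fixed $x,y\in X$,*
$$\Pr\big(e(x,y)<-2\omega\big)\le\beta,\qquad E[e(x,y)_+]\le(\tfrac13+\beta)D(x,y)+2\omega .$$

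*Proof.* Write $D=D(x,y)$. We may assume $D>0$. Let $I$ index the $m$ largest values $D_i(x,y)$. Put $a_i=D_i(x,y)$ for $i\notin I$ and $a_i=0$ for $i\in I$.

By (3), the mean $\bar a$ satisfies $\frac34D-\omega\le\bar a\le D$. Each $a_i$ is at most the average of the $m$ largest values, hence at most $\frac nm(D+\omega)$. The mean $\overline{a^2}$ of the squares is therefore at most $\frac nm(D+\omega)^2$.

For $\lambda\ge0$ and a uniform index $i$, nonnegativity gives $Ee^{-\lambda a_i}\le\exp(-\lambda\bar a+\lambda^2\overline{a^2}/2)$. By Chernoff's bound, the batch average $a_S$ satisfies
$$\Pr\Big(a_S<\bar a-\frac{D+\omega}{12}\Big)\le\exp\Big(-\frac{bm}{288n}\Big)\le\beta .$$
Outside this event, $D_S\ge a_S\ge\frac23D-2\omega$. This proves the first claim.

Since $e_-\le D$ always, $E[e_-]\le2\omega+\beta D$. Finally, $E[e_+]=E[e]+E[e_-]$ and $E[e]=D/3$. ∎

**Lemma 4.2.** *In case (III), conditionally on the past, there are an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-2\beta$ and a random variable $N\ge0$ such that*
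$$\langle v,x-x^*\rangle\ge\tfrac23\Gamma(x)\mathbf 1_{\mathcal G}-N,\qquad E[N]\le(\tfrac13+\beta)\Gamma(w)+8\beta\Delta .$$

*Proof.* The points $x$, $w$ and $x^*$ lie in $X$. Expanding the definitions gives
$$\langle\nabla f_S(x)-\nabla f_S(w),x-x^*\rangle=D_S(x^*,x)+D_S(x,w)-D_S(x^*,w), \tag{5}$$
$$\langle\nabla f(w),x-x^*\rangle=f(x)-f^*-D(x,w)+D(x^*,w).$$
Together with (2), these yield
$$\langle v,x-x^*\rangle=\tfrac23\Gamma(x)+e(x^*,x)+e(x,w)-e(x^*,w). \tag{6}$$
Let $\mathcal G$ be the event that $e(x^*,x)$ and $e(x,w)$ are both at least $-2\omega$. By Lemma 4.1, $\Pr(\mathcal G)\ge1-2\beta$.

We also need a bound outside $\mathcal G$. Because case (II) does not apply,
$$\langle\nabla f(w),x-x^*\rangle=\Gamma(w)-\langle\nabla f(w),w-x\rangle\ge D(x^*,w)-\Delta .$$
Dropping the first two terms on the right of (5) gives, for every batch,
$$\langle v,x-x^*\rangle\ge-\Delta-e(x^*,w). \tag{7}$$

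Set $N=e(x^*,w)_++4\omega+\Delta\mathbf 1_{\mathcal G^c}$. The first claim follows from (6) and (7). The second follows from Lemma 4.1, $D(x^*,w)\le\Gamma(w)$ and $\omega\le\beta\Delta$. ∎

The next lemma uses three facts from [20, Section 5].

- Marginals of log-concave densities are log-concave.
- A real log-concave variable with variance $\sigma^2$ has density at most $1/\sigma$.
- A real log-concave variable $V$ satisfies $\Pr(|V|>t\sqrt{EV^2})\le e^{1-t}$ for all $t\ge0$.

**Lemma 4.3.** *The normalizing constant $Z=E_{z\sim\pi}\exp(-\eta\psi(\langle v,z-x\rangle))$ satisfies*
$$\log Z\le-\eta\|v\|_H/200 .$$
*In particular, $\log Z\le-c_0$ for a clipped step.*

*Proof.* Assume $v\neq0$. Let $V=\langle v,z-x\rangle$ and let $\sigma$ be its standard deviation. By (1), $|EV|\le\sigma/100$ and $\|v\|_H/\sqrt2\le\sigma\le\sqrt2\|v\|_H$. Hence $\eta\sigma\le\sqrt2\sigma_0$.

The density bound gives $E|V|\ge\sigma/4$, so $E\psi(V)\ge0.015\sigma$. The variable $W=|\psi(V)|/(1.2\sigma)$ satisfies $\Pr(W>t)\le e^{1-t}$. Therefore
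$$E[W^2e^{W/2}]\le\int_0^\infty(2t+t^2/2)\,e^{1-t/2}\,dt=16e .$$
Using $e^{-a}\le1-a+\frac12a^2e^{|a|}$ and $1.2\eta\sigma\le1/2$, we obtain
$$Z\le1-0.015\,\eta\sigma+32(\eta\sigma)^2\le1-\eta\sigma/100 .$$
The claim follows. ∎

We compare $\pi$ with a fixed narrow Gaussian centered at $x^*$. Put $s_1=\beta\Delta_*/G$, so that $s_1\le s$. Let $\Sigma$ equal $s_1^2I$ on $U$ and $s^2I$ on $U^\perp$. Define
$$\mathcal E=\mathrm{KL}\big(N(x^*,\Sigma)\,\|\,\pi\big)\ge0,\qquad \Phi=q\,\mathcal E+\frac{\Gamma(w)}{2\Delta}+\frac{c_1}2\log\frac\Delta{\Delta_*}.$$

**Theorem 4.4.** *In every iteration, conditionally on the past, the expected change of $\Phi$ is at most $-qc_1/30$.*

*Proof.* Primes denote values after the iteration. The function $\psi$ is increasing and subadditive, and $\psi(a-a')\le1.1a-0.9a'$ for $a,a'\ge0$. By Lemma 4.3,
$$\begin{aligned}
\mathcal E'-\mathcal E&=\eta\,E_{z\sim N(x^*,\Sigma)}\psi(\langle v,z-x\rangle)+\log Z\\
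&\le\eta\,\psi(\langle v,x^*-x\rangle)+\frac\eta{10}\|v\|_\Sigma-\frac\eta{200}\|v\|_H .
\end{aligned} \tag{8}$$
In cases (II) and (III), $\|v\|_\Sigma\le2Gs_1+2G_0s\le4\beta\Delta_*$. The middle term of (8) is then at most $0.4\beta$.

We claim that
$$E[\mathcal E'-\mathcal E]\le\frac{3\Gamma(w)}{8\Delta}+10\beta-
\begin{cases}\dfrac{4\Gamma(x)}{7\Delta}&\text{if the iteration is calm},\\[6pt] c_1&\text{otherwise.}\end{cases} \tag{9}$$

*Case (I).* Here $\langle v,x^*-x\rangle\le-\Delta$, and $\|v\|_\Sigma\le\Delta$ because $s\le R$. So (8) is at most $-0.8\eta\Delta-\eta\|v\|_H/200$. This is at most $-c_0$, whether the step is full or clipped.

*Case (II).* Here $\langle v,x^*-x\rangle\le\frac13(\Gamma(w)-\Delta)$. So (8) is at most
$$\frac{1.1\,\Gamma(w)}{3\Delta}+0.4\beta-0.3\eta\Delta-\frac\eta{200}\|v\|_H .$$
The last two terms again sum to at most $-c_0$.

*Case (III).* Lemma 4.2 gives $\psi(\langle v,x^*-x\rangle)\le1.1N-0.6\,\Gamma(x)\mathbf 1_{\mathcal G}$. We use $\eta\le1/\Delta$ for the term with $N$, and keep the term with $\Gamma(x)$ only on full steps. This gives
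$$E[\mathcal E'-\mathcal E]\le\frac{1.1\,E[N]}\Delta+0.4\beta-0.6\Pr(\text{full and }\mathcal G)\frac{\Gamma(x)}\Delta-(1-p)c_0 .$$
The first two terms are at most $3\Gamma(w)/(8\Delta)+10\beta$. If the iteration is calm, then $p\ge0.97$ and $0.6(p-2\beta)\ge4/7$. Otherwise $p\le0.99$ and $(1-p)c_0\ge c_1$. This proves (9).

The other two terms of $\Phi$ change only at a refresh, which has probability $q$. Their change at a refresh is
$$\frac{4\Gamma(x)}{7\Delta}-\frac{\Gamma(w)}{2\Delta}-\frac{c_1}2\log\frac87\quad\text{if calm},\qquad -\frac{3\Gamma(w)}{8\Delta}+c_1\log2\quad\text{otherwise}.$$
Add this to (9) and multiply by $q$. The terms with $\Gamma(x)$ cancel, and the terms with $\Gamma(w)$ have a nonpositive sum. Both $\frac12\log\frac87$ and $1-\log2$ exceed $1/15$. Hence
$$E[\Phi'-\Phi]\le q(10\beta-c_1/15)=-qc_1/30 .\qquad∎$$

**Theorem 4.5 (Main theorem).** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le GR$, and put*
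$$L=\log\frac{2GR}\epsilon,\qquad\Delta_*=\frac\epsilon{C_0L},\qquad T=rL+\Big(\frac{G_0R}{\Delta_*}\Big)^2,\qquad q=\frac LT .$$
*Suppose that Assumptions 1 and 2 hold with $\omega\le\beta\Delta_*$, and choose $b$ and $s$ by (4). Then Algorithm 1 returns $w$ with $E[f(w)]-f^*\le\epsilon$. In expectation it makes $O(T)$ iterations, $O(L)$ refreshes and $O(nL+nT/m)$ queries.*

*In particular, with $r=d$ and $G_0=0$, the expected number of passes is*
$$O\Big(\Big(1+\frac dm\Big)\log\frac{2GR}\epsilon\Big).$$

*Proof.* Take $C_0\ge2$, so that $\Delta_*\le GR$. The formula for the divergence between two Gaussians gives the initial bound
$$\mathcal E_0\le\frac{R^2}{2s^2}+r\log\frac s{s_1}\le\frac12+\frac1{2\beta^2}\Big(\frac{G_0R}{\Delta_*}\Big)^2+r\log\frac{GR}{\beta\Delta_*}.$$
We have $qr\le1$, $q(G_0R/\Delta_*)^2\le L$ and $\Gamma(0)\le GR$. Therefore
$$\Phi_0+1\le2+\frac L{2\beta^2}+2\log\frac{GR}{\beta\Delta_*}\le C_1(L+\log C_0),$$
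where $C_1$ is an absolute constant that does not depend on $C_0$.

Let $\tau$ be the number of iterations. Up to and including termination, $\Delta\ge7\Delta_*/8$. Hence $\Phi+1\ge\Gamma(w)/(2\Delta)\ge0$. By Theorem 4.4,
$$\Phi_{t\wedge\tau}+1+\frac{qc_1}{30}(t\wedge\tau)$$
is a nonnegative supermartingale. It follows that
$$E[\tau]\le\frac{30(\Phi_0+1)}{qc_1}=O(T),$$
and, by Fatou's lemma, that $E[\Phi_\tau]\le\Phi_0$.

At termination $\Delta\le\Delta_*$, so
$$E[f(w)]-f^*\le E[\Gamma(w)]\le2\Delta_*(\Phi_0+1)\le\frac{2C_1(L+\log C_0)}{C_0L}\,\epsilon .$$
Since $L\ge\log2$, this is at most $\epsilon$ for a large enough absolute $C_0$.

The expected number of refreshes is $qE[\tau]=O(L)$. Each refresh costs at most $2n$ queries, and each step costs at most $2b=O(n/m)$. ∎

**Corollary 4.6.** *Let each $f_i$ be convex with $l$-Lipschitz gradient. Let $f$ be $\mu$-strongly convex and $m$-resilient on $\mathbb R^d$, and put $\kappa=l/\mu$. For any starting point $x_0$ and any $0<\epsilon\le1/2$, the method returns $w$ with*
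$$E[f(w)]-f^*\le\epsilon\,(f(x_0)-f^*)$$
*after $O((1+d/m)\log(\kappa/\epsilon))$ expected passes.*

*Proof.* Translate $x_0$ to the origin and put $R=\|\nabla f(0)\|/\mu$, which we may assume is positive. Assumption 1 holds with $G=4lR$. Smoothness gives $f(0)-f^*\ge\mu^2R^2/(2l)$. Apply Theorem 4.5 with target accuracy $\epsilon\mu^2R^2/(2l)$, for which $L=\log(16\kappa^2/\epsilon)$. ∎

**Corollary 4.7.** *In the setting of Theorem 4.5 with $r=d$ and $G_0=0$, run the scheme of Section 2.3 on $P$ threads under any schedule. The output has the same distribution as in the sequential run. The expected number of evaluations started is*
$$O\big((n+nd/m+dP\log(2P))\,L\big).$$

*Proof.* The schedule does not affect the value of any task, so it does not affect the iterates.

Consider a group of $k$ tasks. When $j$ of them are unfinished and a thread becomes free, at most $P-1$ copies are running. The task it selects then has at most $1+\lfloor(P-1)/j\rfloor$ copies, including the new one.

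The task that finishes when $j$ remain received its last copy when at least $j$ remained. The group therefore uses at most
$$\sum_{j=1}^k\Big(1+\Big\lfloor\frac{P-1}j\Big\rfloor\Big)\le k+P(1+\log P)$$
evaluations. The expected number of groups is $O(dL)$. ∎

**Remark 4.8 (Speedup).** Suppose that thread $j$ needs at most $h_j$ time per evaluation, and ignore arithmetic. The elapsed time is then at most the number of evaluations started, divided by $\sum_j1/h_j$. For $P\log(2P)\le n/\min(d,m)$, the bound on that number has the same order as the sequential bound.

**Remark 4.9 (Batch size).** Under Lemma 3.1, batches of size $O(\rho)$ suffice and the cost is $O((n+\rho d)L)$. Under Lemma 3.2 and Assumption 1 with $G=4lR$, the cost is $O(L)$ passes once $n\ge CK^2dL$. Neither case needs a separate large subsample for curvature.

**Remark 4.10 (Memory and arithmetic).** The density $\pi$ is specified by one vector and two scalars per iteration. It differs from a Gaussian only on the span of these vectors. Their expected number is $O(T)$, and $T$ depends on $r$ rather than $d$.

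Moments satisfying (1) can be found with high probability by log-concave sampling [20, 21], and $\hat p$ by resampling batches. These computations are much more expensive than an L-BFGS update. Our constants are also far from practical.

## 5. Lower Bound

Call an algorithm *oblivious* if its sequence of queried indices depends only on its own random choices. Its query points may depend arbitrarily on earlier answers. Uniform, cyclic and reshuffled sampling with scheduled full gradients are all oblivious. So is Algorithm 1, once dummy queries are added in cases (I) and (II).

**Theorem 5.1.** *Let $1\le m\le n/4$ and $GR/\epsilon\ge(100nd)^2$. Consider an oblivious randomized algorithm that makes at most $Q$ queries, each returning a value and a subgradient. Suppose that on every $m$-resilient sum satisfying Assumption 1, it finds an $\epsilon$-minimizer with probability at least $2/3$. Then*
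$$Q\ge c\,\Big(n+\frac{nd}m\log\frac{GR}\epsilon\Big).$$

*Proof.* By rescaling, assume $G=2$ and $R=\sqrt d$. Let $K$ be the largest integer with $\frac mn16^{-K}>\epsilon$. Then $16^{K+1}\ge50\sqrt{GR/\epsilon}$. Hence $K\ge3$ and $K\ge c\log(GR/\epsilon)$.

*The instance.* Draw independent uniform signs $\xi_{jk}$ for $j\le d$ and $k\le K$. Put $z_{j0}=0$ and define
$$z_{jk}=\sum_{a=1}^k\xi_{ja}8^{-a},\qquad \phi_{jk}(x)=2^{-k}\big(|x_j-z_{jk}|-\tfrac148^{-k}\big),\qquad h=\max_{j,k}\phi_{jk}.$$
The function $h$ is convex and 1-Lipschitz. Its oracle uses the lexicographically first active pair $(j,k)$, with slope $+2^{-k}$ at a kink.

Since $|z_{jK}-z_{jk}|\le8^{-k}/7$, the minimum of $h$ is $-\frac1416^{-K}$. It is attained at $(z_{jK})_j$, which has norm at most $\sqrt d$. Any point with $h(x)<0$ satisfies $|x_j-z_{jK}|<\frac148^{-K}$ for all $j$, and so determines every sign.

Choose a uniformly random set $J$ of $4m$ indices. Let $f_i=h$ for $i\in J$ and $f_i=0$ otherwise. This sum is $m$-resilient and satisfies Assumption 1. Since $f^*=-\frac mn16^{-K}<-\epsilon$, an $\epsilon$-minimizer determines all $dK$ signs.

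*Information in one query.* We answer queries to $h$ by revealing signs, in order within each coordinate. Let $x$ be the query point. For each coordinate $j$ with hidden signs, let $k$ be its first hidden position and set
$$B_j=2^{-k}\big(|x_j-z_{j,k-1}|+\tfrac348^{-k}\big).$$
Then $\phi_{jk}(x)\le B_j$, with equality for at least one value of $\xi_{jk}$. For $k'>k$,
$$\phi_{jk'}(x)\le2^{-k-1}\big(|x_j-z_{j,k-1}|+\tfrac878^{-k}\big)<B_j .$$

Take the smallest $j$ that maximizes $B_j$, and reveal its next sign. Stop if the revealed piece equals $B_j$ or if no hidden sign remains. Otherwise update $B_j$ and repeat.

When this procedure stops, no hidden piece can be the first active one. The revealed signs therefore determine the answer. Each revelation stops the procedure with probability at least $1/2$, so a query reveals at most two signs in expectation. The hidden signs remain independent and uniform.

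*Counting.* The queried indices are independent of $J$. In expectation, at most $4mQ/n$ queries fall in $J$, and at most $8mQ/n$ signs are revealed.

Suppose that $Q\le n(dK-1)/(32m)$. By Markov's inequality, at least two signs remain hidden with probability at least $3/4$. In that event, the output is an $\epsilon$-minimizer with conditional probability at most $1/4$. The success probability is then at most $1/2$, a contradiction.

*The term $n$.* Choose a uniform index $i_0$ and a uniform sign $\xi$. Let
$$f_i(x)=\tfrac12(|x_1|-1)_++\xi x_1\mathbf 1_{\{i=i_0\}}.$$
All $D_i$ are equal, so the sum is $m$-resilient, and Assumption 1 holds. Since $f^*=-1/n<-\epsilon$, an $\epsilon$-minimizer determines $\xi$. With $Q\le n/10$ queries, the algorithm misses $i_0$ with probability at least $0.9$. It then succeeds with overall probability at most $0.55$. ∎

By Markov's inequality, Theorem 4.5 also yields an algorithm with a fixed budget and success probability $2/3$. For $m\le d$, in the range of Theorem 5.1, the complexity of oblivious methods is therefore
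$$\Theta\Big(\frac dm\log\frac{GR}\epsilon\Big)\ \text{passes}.$$

## 6. Conclusion

If no $d$ components carry more than a quarter of the curvature, a convex finite sum can be minimized in a logarithmic number of passes. The method needs only uniformly sampled gradients and occasional full gradients, and it tolerates arbitrary delays. For oblivious methods on nonsmooth sums, resilience of order $d$ is also necessary for this guarantee.

Two limitations remain. The lower bound does not cover importance sampling or the smooth subclass. The upper bound uses the moments of a log-concave density as its metric, and we do not know whether an inexpensive secant update can attain it.

## References

1. Q. Tong, G. Liang, X. Cai, C. Zhu, J. Bi. Asynchronous parallel stochastic quasi-Newton methods. arXiv:2011.00667, 2020.
2. R. H. Byrd, S. L. Hansen, J. Nocedal, Y. Singer. A stochastic quasi-Newton method for large-scale optimization. *SIAM J. Optim.* 26, 2016.
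3. P. Moritz, R. Nishihara, M. I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. AISTATS, 2016.
4. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
5. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
6. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
7. M. Dereziński. Stochastic variance-reduced Newton: accelerating finite-sum minimization with large batches. arXiv:2206.02702, 2022.
8. Z. Liu, L. Luo, B. K. H. Low. Incremental quasi-Newton methods with faster superlinear convergence rates. AAAI, 2024.
9. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 1965.
10. D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM* 51, 2004.
11. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
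12. E. Gladin, K. Zainullina. Ellipsoid method for convex stochastic optimization in small dimension. *Computer Research and Modeling* 13, 2021.
13. O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
14. H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
15. J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
16. S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.
17. R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. COLT, 2022.
18. D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.
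19. G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory* 63, 2017.
20. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
21. Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
23. C. Georgiou, A. A. Shvartsman. *Do-All Computing in Distributed Systems*. Springer, 2008.
24. V. Rokhlin, M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS* 105, 2008.
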